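# Efficient and Nearly Optimal Fixed-Time Regret with Any Number of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In prediction with expert advice over $T$ rounds, the optimal leading constant of the regret is known for $n\le5$ experts and in the limit $n\to\infty$. In between, known methods solve a dynamic program or a PDE whose size is exponential in $n$. We give an approximation scheme for all $n$ and $T$. It consists of a player and an adversary that are both within $\varepsilon\sqrt T$ of minimax and take $O(n)+2^{\mathrm{poly}(1/\varepsilon)}$ time per round. If $T\ge\mathrm{poly}(1/\varepsilon)\ln^2n$, it works from every initial position. For every symmetric notion of regret, including quantile regret, we reach the same accuracy in time $2^{\mathrm{poly}(\ln n,1/\varepsilon)}$. These results follow from a structural theorem: up to error $\varepsilon\sqrt T$, a game of any length is determined by a game with $\mathrm{poly}(\ln n,1/\varepsilon)$ rounds.

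**Keywords:** experts, minimax regret, approximation scheme, quantile regret, fixed-time

## 1 Introduction

In *prediction with expert advice*, a player spreads one unit of probability over $n$ experts in each round, while an adversary gives each expert a cost in $[0,1]$. The costs are then revealed, and the player pays their average under its distribution. The *regret* is the amount by which the player's total cost exceeds that of the best expert. We study the *fixed-time setting*, where the number of rounds $T$ is announced in advance. The question is whether the smallest achievable worst-case regret, the *minimax regret*, can be attained efficiently.

Multiplicative Weights Update (MWU) takes $O(n)$ time per round and has regret at most $\sqrt{(T/2)\ln n}$. This constant is optimal in the limit of many experts and rounds (Cesa-Bianchi et al., 1997), but not for small $n$. Cover (1967) found the minimax strategy for two experts by dynamic programming. Greenstreet, Harvey and Portella (2022) matched its regret up to an additive constant with $O(1)$ time per round. They closed by asking about arbitrary numbers of experts, for which neither optimal players nor worst-case adversaries were known.

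### 1.1 The Case of Six or More Experts

Progress has come one expert at a time. The leading constant is known for three experts (Abbasi-Yadkori et al., 2017), four experts (Bayraktar et al., 2020) and five experts (Calder and Drenska, 2026a). See Gravin et al. (2016) and Bayraktar et al. (2026) for geometric horizons. Each solution rests on an adversary that splits the experts by a fixed pattern of ranks. Calder and Drenska (2026b) proved that no such pattern is optimal at all positions once $n\ge6$.

For each fixed $n$, the rescaled value of the game converges to the solution of a nonlinear PDE (Drenska and Kohn, 2020). Grids for this PDE grow exponentially with $n$, and numerical solutions of its stationary version have reached $n=10$ (Calder et al., 2024). Explicit potentials give bounds for all $n$, but these do not match in general (Kobzar et al., 2020). For online linear optimization, Gatmiry et al. (2025) compute regularizers that are optimal up to a constant factor, again in time exponential in the dimension.

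**Known results:** The optimal leading constant is attained by explicit strategies for $n\le5$ and for $n\to\infty$. For other $n$ it can be approximated in time exponential in $n$.

**Our contribution:** We prove the following.

1. For all $n$, $T$ and $\varepsilon$, there is a player whose expected regret is within $\varepsilon\sqrt T$ of minimax and that takes $O(n)+2^{\mathrm{poly}(1/\varepsilon)}$ time per round. A matching adversary and an estimate of the minimax regret have the same cost. If $T\ge\mathrm{poly}(1/\varepsilon)\ln^2n$, the experts may start with arbitrary leads (Theorem 14).
2. For every symmetric notion of regret, convex or not, the same accuracy is reached in time $2^{\mathrm{poly}(\ln n,1/\varepsilon)}$ (Theorem 9). At this generality, an exponential in a power of $1/\varepsilon$ is necessary (Proposition 15).
3. There is an absolute $\alpha>0$ such that the minimax regret equals $c_n\sqrt T+O(T^{1/2-\alpha})$ uniformly over $n\le\exp(T^\alpha)$, where $c_n$ is the constant given by the PDE (Corollary 10).

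For fixed $\varepsilon$, the first player has the same order of running time as MWU. If all experts start tied and $n\ge\exp(\mathrm{poly}(1/\varepsilon))$, then a tuned MWU is already accurate enough. Combining it with a grid method for smaller $n$ would take time doubly exponential in $1/\varepsilon$, and would not cover other positions or other notions of regret. Our polynomials have very high degree, so the algorithms are not practical.

Cover's dynamic program is cheap for any $n$ when there are few rounds, because a position is then a histogram with few bins. The difficulty is to show that few rounds suffice. Smoothing the value of a short game yields a player for a long game, but the usual analysis needs the short game to have $\mathrm{poly}(n)$ rounds. We show that, during a short epoch, all $n$ experts can be represented by a random sample of size $\mathrm{poly}(\ln n,1/\varepsilon)$. We then smooth only in the dimension of the sample. The resulting limit theorem is an adversarial counterpart of the high-dimensional central limit theorem of Chernozhukov et al. (2013).

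**Text organization:** Section 2 defines the problem. Section 3 introduces the short game and builds the adversary. Section 4 builds a player for few experts, and Section 5 extends it to many. Section 6 obtains linear time for the standard regret. Section 7 discusses the dependence on $\varepsilon$. The appendices treat short horizons and two auxiliary facts.

## 2 Prediction with Expert Advice

Let $n\ge2$, let $\Delta_n$ be the probability simplex, and let $\mathbf 1$ be the all-ones vector. We replace the cost vector $\ell_t\in[0,1]^n$ by the **gain** vector $g_t=\frac12\mathbf 1-\ell_t\in[-\frac12,\frac12]^n$. The player chooses $p_t\in\Delta_n$ from $g_1,\dots,g_{t-1}$ and its own randomness. Write
$$G_t=\sum_{s\le t}g_s,\qquad P_t=\sum_{s\le t}\langle p_s,g_s\rangle .$$
The regret to expert $i$ is $G_T(i)-P_T$. For a vector $u$, put $\operatorname{osc}(u)=\max u-\min u$.

### 2.1 Objectives and Positions

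A **payoff** is a function $\varphi:\mathbb R^d\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $\varphi(u+c\mathbf 1)=\varphi(u)+c$. A payoff is $1$-Lipschitz in $\|\cdot\|_\infty$, and its gradient lies in $\Delta_d$ wherever it exists. An **objective** is a payoff on $\mathbb R^n$ that is invariant under permutations of the coordinates.

The **game** $(f,x)$ has an objective $f$ and an initial **position** $x\in\mathbb R^n$. Its regret is $f(x+G_T)-P_T$, and its **value** is
$$V_T(f,x)=\inf_{\text{player}}\ \sup_{g_1,\dots,g_T}\ \big(f(x+G_T)-\mathbb E P_T\big).$$
Replacing each $p_t$ by its mean gives a deterministic player with the same regret on every sequence. So $V_T$ is also the value for deterministic players against adaptive adversaries. Guarantees for our randomized players are in expectation, on each fixed gain sequence.

The usual minimax regret is $V_T(\max,0)$. Taking $f$ to be the $k$-th largest coordinate gives quantile regret (Chaudhuri et al., 2009). One can guarantee regret at most $\rho(i)$ to every expert $i$ exactly when $V_T(\max,-\rho)\le0$. General positions therefore describe the Pareto regret frontier of Koolen (2013).

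### 2.2 Solutions and Centered Adversaries

An **adversary** is a random gain sequence that is independent of the player. A **solution with error $e$** consists of

- a number $v$,
- a player with expected regret at most $v+e$ on every gain sequence, and
- an adversary against which every player has expected regret at least $v-e$.

Then $|V_T-v|\le e$, and both strategies are within $2e$ of optimal. The **time** of a solution bounds the cost of computing $v$ and the cost of one round of either strategy. Real arithmetic, rounding, $\exp$, $\ln$, uniform and Gaussian samples, and evaluations of $f$ have unit cost.

An adversary is **centered** if $(G_t)$ is a martingale. Against a centered adversary every player has $\mathbb EP_T=0$, so the expected regret is $\mathbb Ef(x+G_T)$.

## 3 Cover's Dynamic Program with Few Rounds

Fix a game $(f,x)$ and an integer
$$\Lambda\ge\max\{100,\ \ln n,\ \operatorname{osc}(x)/\sqrt T\}.\tag{1}$$
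Set
$$M=\Lambda^{240},\qquad h=\tfrac12\big\lceil\sqrt{T/M}\big\rceil,\qquad b=4h^2,\qquad R=\sqrt{Mb},\qquad \delta=R/\Lambda^{10}.$$
Until Theorem 9 we assume $T\ge M^3$. Note that $b$ is an integer and
$$T\le R^2\le T+3\sqrt{TM}\le4T.\tag{2}$$

### 3.1 The Short Game

A **direction** is a vector whose entries are multiples of $1/M$ in $[-1,1]$. For a payoff $\varphi$ in any dimension, define
$$(A\varphi)(u)=\max_{\text{directions }v}\ \tfrac12\big(\varphi(u+hv)+\varphi(u-hv)\big).$$
The operator $A$ maps payoffs to payoffs and objectives to objectives. It preserves order, and it commutes with translations and with adding constants. For a random payoff $\varphi$ it satisfies $A(\mathbb E\varphi)\le\mathbb E(A\varphi)$.

Let $\bar x$ be $x$ with each coordinate rounded up to a multiple of $\delta$. By (1), it has $\mathrm{poly}(\Lambda)$ distinct coordinates. Our estimate of the value is
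$$v^*=(A^Mf)(\bar x).$$

A **level** of a vector is a maximal set of coordinates on which it is constant. By symmetry, only the values and sizes of the levels matter, as in the binning algorithm of Abernethy et al. (2006).

**Lemma 1.** *If $u\in\mathbb R^n$ has at most $d$ levels and $s\le M$, then $(A^sf)(u)$ can be computed in time $2^{\mathrm{poly}(d,\Lambda)}$, together with maximizing directions at all later positions.*

*Proof.* Within $M$ steps, all coordinates stay in a set of $d'\le d(2M^2+1)$ values. Up to permutations there are at most $(n+1)^{d'}$ such positions. At each of them, a direction is described up to symmetry by a table that counts the experts with each value and each entry of the direction. There are at most $(n+1)^{d'(2M+1)}$ tables. Since $\ln n\le\Lambda$, backward induction takes the stated time. ∎

### 3.2 An Adversary for the Long Game

The adversary realizes each step of the short game as the exit point of a random walk, as in Skorokhod's embedding.

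**Proposition 2.** *There is a centered adversary with $\mathbb Ef(x+G_T)\ge v^*-\sqrt T/(4\Lambda)$ that takes $2^{\mathrm{poly}(\Lambda)}$ time per round.*

*Proof.* The adversary runs $M$ stages. When $s$ stages remain, it picks a direction $v$ attaining $(A^sf)(\bar x+G_t)$. It then plays the gains $\pm v/2$ with independent fair signs, until the signs of this stage sum to $\pm2h$. After the last stage it plays zero gains. This adversary is centered.

Let $S$ be the total duration of the stages, where for the analysis we let the process continue beyond round $T$. Each stage moves the position by $\pm hv$ with equal probabilities. Hence $\mathbb Ef(\bar x+G_S)=v^*$.

The durations of the stages are independent, with mean $b$ and variance $\frac23b(b-1)$. By (2) and $T\ge M^2$,
$$\mathbb E(S-T)_+\le(R^2-T)+b\sqrt M\le7T/\sqrt M .$$
For $\eta>0$, let $\psi(u)=\eta^{-1}\ln\sum_i2\cosh(\eta u(i))$, so that $\psi(u)\ge\|u\|_\infty$. By Jensen's inequality, a step $\pm v/2$ raises $\psi$ by at most $\eta^{-1}\ln\cosh(\eta/2)\le\eta/8$ in expectation. Thus
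$$\mathbb E\|G_S-G_T\|_\infty\le\inf_{\eta>0}\Big(\frac{\ln 2n}{\eta}+\frac\eta8\,\mathbb E(S-T)_+\Big)\le2M^{-1/4}\sqrt{T\ln2n}.$$
This quantity plus $\|x-\bar x\|_\infty\le\delta$ is at most $\sqrt T/(4\Lambda)$. The claim follows because $f$ is $1$-Lipschitz. Lemma 1 gives the running time. ∎

It remains to show that no adversary can do much better than $v^*$.

## 4 A Smooth Potential for Few Experts

Let $\varphi$ be a payoff on $\mathbb R^N$, not necessarily symmetric. Let $r\le M$ be a positive integer and let $\tau=rb$. We build a player for $\tau$ rounds whose regret is close to $(A^r\varphi)(0)$, with an error polynomial in $N$. The argument adapts Krylov's (2000) method of mollifying the solution of a convex Bellman equation.

### 4.1 A Backwards Heat Inequality

Let $\mathcal W$ be the set of points of $\frac hM\mathbb Z^N$ with sup norm at most $rh$. Assume that we know numbers $\hat\varphi(w)\in[\varphi(w),\varphi(w)+\delta]$ for all $w\in\mathcal W$. Define the payoffs
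$$a_0(z)=\min_{w\in\mathcal W}\big(\hat\varphi(w)+\max(z-w)\big),\qquad a_s=A^sa_0 .$$
We have $a_0\ge\varphi$ everywhere and $a_0\le\varphi+\delta$ on $\mathcal W$. Since $a_r(0)$ depends only on the values of $a_0$ on $\mathcal W$,
$$a_r(0)\le(A^r\varphi)(0)+\delta.\tag{3}$$

Let $Y$ be a centered Gaussian vector with covariance $(\delta^2/N)I$, and put $u_s(z)=\mathbb Ea_s(z+Y)$. Then $|u_s-a_s|\le\mathbb E\|Y\|_2\le\delta$. Interpolate in time by
$$\Phi\big((s+\lambda)b,\,z\big)=(1-\lambda)u_s(z)+\lambda u_{s+1}(z),\qquad 0\le s<r,\quad\lambda\in[0,1].$$
The first argument counts the remaining rounds. Write $\partial_v$ for the derivative in $z$ along $v$, and let $\kappa=N^2/\delta^2$.

**Lemma 3.** *For every $v\in[-1,1]^N$ and every integer $0\le t<\tau$, we have $|\partial_v^3\Phi(t,z)|\le\kappa$ and*
$$\Phi(t+1,z)-\Phi(t,z)\ge\frac18\partial_v^2\Phi(t,z)-\frac{h\kappa}6-\frac h{Mb}.$$

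*Proof.* Let $Y_0$ be a standard normal variable, so that $\mathbb E|Y_0^2-1|<1$. For bounded measurable $a$, differentiating the Gaussian density twice gives
$$|\partial_v^2\,\mathbb Ea(z+Y)|\le\frac{N\|v\|_2^2}{\delta^2}\,\mathbb E|Y_0^2-1|\,\sup|a|\le\kappa\sup|a|.$$
Apply this to $\partial_va_s$, which is bounded by $1$ almost everywhere, and to $a_{s+1}-a_s$, which is bounded by $h$. We get
$$|\partial_v^3u_s|\le\kappa,\qquad|\partial_v^2(u_{s+1}-u_s)|\le h\kappa.\tag{4}$$

Some direction is within $1/M$ of $v$ in the sup norm. Averaging the definition of $a_{s+1}$ over $Y$ and applying Taylor's theorem,
$$u_{s+1}(z)\ge\frac{u_s(z+hv)+u_s(z-hv)}2-\frac hM\ge u_s(z)+\frac{h^2}2\partial_v^2u_s(z)-\frac{h^3\kappa}6-\frac hM .$$
For $sb\le t<(s+1)b$ we have $\Phi(t+1,\cdot)-\Phi(t,\cdot)=(u_{s+1}-u_s)/b$. Also $\partial_v^2u_s\ge\partial_v^2\Phi(t,\cdot)-h\kappa$ by (4). Dividing the last display by $b=4h^2$ finishes the proof. ∎

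### 4.2 Following the Gradient

**Proposition 4.** *Given the numbers $\hat\varphi(w)$, there is a player for $N$ experts that takes $2^{\mathrm{poly}(N,M)}$ time per round and satisfies, on every gain sequence,*
$$\varphi(G_\tau)-\mathbb EP_\tau\le(A^r\varphi)(0)+3\delta+h+\frac{\tau hN^2}{4\delta^2}.$$

*Proof.* Suppose that $t+1$ rounds remain and that the cumulative gain is $z$. Write $t=(s+\lambda)b$ with $\lambda\in[0,1)$. The player draws a fresh $Y$. It plays $\nabla a_{s+1}(z+Y)$ with probability $\lambda$, and $\nabla a_s(z+Y)$ otherwise. Its mean play is $\nabla\Phi(t,z)$.

Each $a_s$ is given by a formula of size $2^{\mathrm{poly}(N,M)}$ built from affine functions by minima, maxima and averages. At almost every point, following the active branches gives its gradient. This proves the time bound.

Let the gain of this round be $g=v/2$. By Lemma 3 and $h\ge\frac12$,
$$\Phi(t,z+g)-\langle\nabla\Phi(t,z),g\rangle\le\Phi(t,z)+\frac18\partial_v^2\Phi(t,z)+\frac\kappa{48}\le\Phi(t+1,z)+\frac{h\kappa}4+\frac h{Mb}.$$
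Summing over the $\tau=rb$ rounds gives $u_0(G_\tau)-\mathbb EP_\tau\le u_r(0)+\tau h\kappa/4+h$. Now use $\varphi\le a_0\le u_0+\delta$, the bound $u_r(0)\le a_r(0)+\delta$, and (3). ∎

## 5 From Few Experts to Many

Applying Proposition 4 with $N=n$ would require $M$ to be polynomial in $n$. We instead cut the game into epochs and apply it to a small sample of experts in each epoch. Set
$$m=\Lambda^8,\qquad r=M/m,\qquad\tau=rb=R^2/m,\qquad\theta=R/\Lambda^3,\qquad J=\Lambda^{16},\qquad k=\Lambda^{31}.$$
There will be $m$ epochs of $\tau$ rounds each.

### 5.1 Sampling Representatives

Let $Z\in\mathbb R^n$ have independent coordinates with density $\frac12e^{-|z|}$. For an objective $F$, define the objective $\bar F(u)=\mathbb EF(u+\theta Z)$. Then
$$|\bar F-F|\le\theta\,\mathbb E\|Z\|_\infty\le\theta(1+\ln n).\tag{5}$$
The next lemma combines symmetry with the density-ratio argument of Kalai and Vempala (2005). It says that experts at nearby positions have comparable influence.

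**Lemma 5.** *The function $\bar F$ is continuously differentiable, and $\partial_i\bar F(u)\le e^{2|u(i)-u(j)|/\theta}\,\partial_j\bar F(u)$ for all $i,j$.*

*Proof.* Let $\pi$ be the density of $\theta Z$. Then $\nabla\bar F(u)=\int\nabla F(w)\pi(w-u)\,dw$, which is continuous because $\nabla F$ is bounded. Let $u'$ be $u$ with coordinates $i$ and $j$ exchanged. By symmetry, $\partial_i\bar F(u)=\partial_j\bar F(u')$. The claim follows from $\partial_jF\ge0$ and $\pi(w-u')\le e^{\|u-u'\|_1/\theta}\pi(w-u)$. ∎

Let $y\in\mathbb R^n$ have at most $J$ levels. We split each level $B$ into **groups** and give each group a **representative**.

- If $|B|\le k$, each expert of $B$ forms a group and represents itself.
- If $|B|>k$, split $B$ into $k$ groups whose sizes differ by at most one. Each group draws its representative independently and uniformly from all of $B$.

There are $N\le Jk$ groups. For $D\in\mathbb R^n$, let $D^\circ(i)$ be the value of $D$ at the representative of the group containing $i$.

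**Lemma 6.** *For every objective $F$ and every fixed $D$ with $\operatorname{osc}(D)\le\theta$,*
$$\bar F(y+D)\le\mathbb E\bar F(y+D^\circ)+\delta .$$

*Proof.* Permute $D^\circ$ inside each level of $y$ so that it is ordered like $D$, and call the result $D'$. By symmetry, $\bar F(y+D')=\bar F(y+D^\circ)$. Put
$$w_B=\frac1{|B|}\sum_{i\in B}|D(i)-D'(i)|.$$
On the segment from $y+D$ to $y+D'$, two coordinates in the same level $B$ differ by at most $\theta$. By Lemma 5, the gradient $q\in\Delta_n$ at any point of this segment satisfies $q(i)\le e^2|B|^{-1}\sum_{j\in B}q(j)$ for $i\in B$. Integrating along the segment,
$$|\bar F(y+D)-\bar F(y+D')|\le e^2\max_Bw_B.$$

If $|B|\le k$, then $w_B=0$. Otherwise let $H$ and $H'$ be the empirical distribution functions of $D$ and $D'$ on $B$. The two vectors are ordered alike, so $w_B=\int|H-H'|$. The integrand vanishes outside a fixed interval of length $\theta$.

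For each $t$, the number $H'(t)$ is a weighted average of independent Bernoulli variables with mean $H(t)$, and the weights are at most $2/k$. Its variance is therefore at most $1/(2k)$. By Cauchy–Schwarz, $\mathbb Ew_B^2\le\theta^2/(2k)$. Hence
$$e^2\,\mathbb E\max_Bw_B\le e^2\theta\sqrt{J/(2k)}\le6\delta/\sqrt\Lambda\le\delta.\qquad∎$$

### 5.2 Guarding Against Large Moves

Lemma 6 needs the gains of an epoch to lie within $\theta$ of each other. An adversary can violate this, for instance by letting one unsampled expert run far ahead. We therefore replace each expert by a strategy that is almost as good as that expert and never falls far behind the best one. The construction is the Prod algorithm with a favored expert (Even-Dar et al., 2008; Sani et al., 2014).

**Lemma 7.** *For each expert $i$ there is a deterministic strategy for one epoch, taking $O(n)$ time per round, with the following property. If $\Delta\in\mathbb R^n$ is the vector of total gains in the epoch, then the total gain $\tilde\Delta(i)$ of the strategy satisfies*
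$$\tilde\Delta(i)\ge\max\{\Delta(i),\ \max\Delta-\theta\}-\delta .$$

*Proof.* Run MWU afresh during the epoch. Its total gain $\Gamma$ is at least $\max\Delta-\sqrt{(\tau/2)\ln n}$. Let $d_t\in[-1,1]$ be its gain in round $t$ minus the gain of expert $i$. Set
$$\eta=\frac1{2\sqrt\tau},\qquad w_0=\eta\delta=\frac1{2\Lambda^6},\qquad w_t=w_{t-1}(1+\eta d_t).$$
In round $t$, mix expert $i$ and MWU in the proportion $1:w_{t-1}$. Since $a\ge\ln(1+a)$,
$$\tilde\Delta(i)-\Delta(i)=\sum_t\frac{w_{t-1}d_t}{1+w_{t-1}}\ge\frac1\eta\ln\frac{1+w_\tau}{1+w_0}\ge\frac{\max\{0,\ln w_\tau\}}\eta-\delta .$$
Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$,
$$\Delta(i)+\frac{\ln w_\tau}\eta\ge\Gamma+\frac{\ln w_0}\eta-\eta\tau\ge\max\Delta-\sqrt\tau\Big(\sqrt{\Lambda/2}+2\ln(2\Lambda^6)+\tfrac12\Big).$$
For $\Lambda\ge100$ the last bracket is at most $\Lambda$, and $\Lambda\sqrt\tau=\theta$. ∎

We call this strategy the **guarded** version of expert $i$.

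### 5.3 The Player

Pad the game with zero gains so that it has $R^2=m\tau$ rounds. For $0\le j\le m$, define
$$F_j(u)=\mathbb E\,(A^{jr}f)(u+\theta Z).$$
The properties of $A$ in Section 3.1 give
$$A^rF_{j-1}\le F_j.\tag{6}$$

The player keeps a vector $y$, initially $\bar x$. When $j$ epochs remain, it does the following.

1. Form the groups of $y$ and draw their representatives. Let $\sigma(i)\in\{1,\dots,N\}$ be the group of expert $i$.
2. Define the payoff $\varphi(z)=F_{j-1}(y+z\circ\sigma)$ on $\mathbb R^N$. For $\tau$ rounds, run the player of Proposition 4 for $\varphi$. Its $N$ experts are the guarded versions of the representatives.
3. Let $\Delta$ be the vector of total gains in the epoch. Let $D(i)$ be $\max\{\Delta(i),\max\Delta-\theta\}$, rounded up to the grid $\max\Delta+\delta\mathbb Z$. Replace $y$ by $y+D$.

Since $D\ge\Delta$, we have $y\ge x+G_t$ at the end of every epoch. Also $\operatorname{osc}(D)\le\theta$, and the coordinates of $y$ always differ by multiples of $\delta$. So the number of levels of $y$ is at most $2+(\Lambda R+m\theta)/\delta\le J$. For a fixed gain sequence, the vectors $y$ and $D$ are not random.

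**Proposition 8.** *This player has expected regret at most $v^*+\sqrt T/(4\Lambda)$ and takes $2^{\mathrm{poly}(\Lambda)}$ time per round.*

*Proof.* Consider the epoch that starts when $j$ epochs remain. Let $P$ be the player's gain in it, and let $z\in\mathbb R^N$ list the total gains of the guarded representatives. Lemma 7 gives $D^\circ\le z\circ\sigma+2\delta\mathbf 1$. By Lemma 6,
$$F_{j-1}(y+D)\le\mathbb EF_{j-1}(y+D^\circ)+\delta\le\mathbb E\varphi(z)+3\delta .$$

We have $N\le\Lambda^{47}$ and $h=R/(2\Lambda^{120})$. Thus the last two terms in Proposition 4 are each at most $\delta$. Applying that proposition conditionally on the representatives,
$$\mathbb E\varphi(z)-\mathbb EP\le(A^r\varphi)(0)+5\delta .$$
If $v$ is a direction in $\mathbb R^N$, then $v\circ\sigma$ is a direction in $\mathbb R^n$. Together with (6), this gives $(A^r\varphi)(0)\le(A^rF_{j-1})(y)\le F_j(y)$. Therefore
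$$F_{j-1}(y+D)-\mathbb EP\le F_j(y)+8\delta .$$
Sum over the epochs, and use (5) at both ends:
$$f(x+G_T)-\mathbb EP_T\le v^*+2\theta(1+\ln n)+8m\delta\le v^*+\frac{11R}{\Lambda^2}\le v^*+\frac{\sqrt T}{4\Lambda}.$$

For the running time, we must compute $\varphi(w)$ to within $\delta/2$ at each of the $2^{\mathrm{poly}(\Lambda)}$ points $w\in\mathcal W$. Adding $\delta/2$ then gives $\hat\varphi(w)$. Truncate each coordinate of $\theta Z$ to $[-2\Lambda\theta,2\Lambda\theta]$ and round it to the nearest multiple of $\delta/2$. This changes $F_{j-1}$ by at most $\theta ne^{-2\Lambda}+\delta/4\le\delta/2$.

Each coordinate of the noise now takes $\mathrm{poly}(\Lambda)$ values. The expectation is a sum, with multinomial weights, over the tables that count the experts in each group with each noise value. There are $2^{\mathrm{poly}(\Lambda)}$ tables, and Lemma 1 evaluates each term. ∎

Propositions 2 and 8 prove the following theorem when $T\ge M^3$. Shorter games can be solved directly on histograms, as we show in Appendix A.1.

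**Theorem 9.** *For every objective $f$, position $x$, horizon $T$ and integer $\Lambda$ satisfying (1), the game $(f,x)$ has a solution with error $\sqrt T/(4\Lambda)$ and time $2^{\mathrm{poly}(\Lambda)}$. If $T\ge\Lambda^{720}$, then its adversary is centered and its estimate of the value is $v^*$.*

**Corollary 10.** *Let $f$ be a positively homogeneous objective and let $\xi\in\mathbb R^n$. Then $U(\xi)=\lim_{T\to\infty}V_T(f,\sqrt T\xi)/\sqrt T$ exists. For every integer $\Lambda\ge\max\{100,\ln n,\operatorname{osc}(\xi)\}$ and every $T\ge\Lambda^{720}$,*
$$\big|V_T(f,\sqrt T\xi)-\sqrt T\,U(\xi)\big|\le\sqrt T/\Lambda .$$

*Proof.* In the definition of $v^*$, replace $\bar x$ by $\sqrt T\xi$ and $h$ by $\frac12\sqrt{T/M}$. This changes $v^*$ by at most $\delta+M/2\le\sqrt T/(4\Lambda)$. By homogeneity, the new number is $\sqrt T$ times a quantity that does not depend on $T$. So all the ratios $V_T(f,\sqrt T\xi)/\sqrt T$ with $T\ge\Lambda^{720}$ lie in one interval of length $1/\Lambda$. Both claims follow. ∎

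For $f=\max$, the function $U$ is the PDE solution of Drenska and Kohn (2020) at time one. Taking $\xi=0$ and $\Lambda=\lfloor T^{1/720}\rfloor$ gives the third claim of the introduction.

## 6 Linear Time for the Standard Regret

Now let $f=\max$ and $\varepsilon\in(0,1]$, and assume $T\ge(4\ln n/\varepsilon)^2$. We will shrink the number of experts until its logarithm is polynomial in $\ln\ln n$ and $1/\varepsilon$.

Say that a position $x$ **reduces** to a position $x'$ if any solution of $(\max,x')$ with a centered adversary yields such a solution of $(\max,x)$, at the price of $O(\varepsilon\sqrt T)$ extra error and $O(n)$ extra time. The two positions may have different dimensions. All implied constants are absolute.

We need the following standard estimate, which is proved in Appendix B.

**Lemma 11.** *Let $K\ge2$, and let $X_1,\dots,X_K$ be independent copies of a sum of independent mean-zero variables in $[-1,1]$. If $\operatorname{Var}X_1=s^2$, then*
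$$\mathbb E\Big(s\sqrt{2\ln K}-\max_iX_i\Big)_+=O\big(s(\ln K)^{-1/4}+\ln K\big).$$

### 6.1 Experts That Are Far Behind

**Lemma 12.** *Every $x\in\mathbb R^n$ reduces to some $x'\in\mathbb R^n$ whose coordinates are multiples of $\varepsilon\sqrt T$ and that satisfies $\operatorname{osc}(x')\le(1+\sqrt{2\ln(n/\varepsilon)})\sqrt T$.*

*Proof.* Say that $x(1)=\max x$, and let $\rho=\sqrt{2T\ln(n/\varepsilon)}\ge\sqrt T$. Raise every coordinate to at least $x(1)-\rho$, and then round up. Since $x'\ge x$, a player for $x'$ serves for $x$.

For the adversary, note that
$$\max(x'+G_T)\le\max(x+G_T)+\varepsilon\sqrt T+\sum_i\big(G_T(i)-G_T(1)-\rho\big)_+ .$$
If the adversary is centered, Azuma's inequality bounds the expectation of the sum by $n\int_\rho^\infty e^{-t^2/(2T)}dt\le\varepsilon T/\rho\le\varepsilon\sqrt T$. ∎

### 6.2 Large Levels

After Lemma 12, the position has at most $Q$ levels, where
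$$Q=1+\frac{1+\sqrt{2\ln(n/\varepsilon)}}\varepsilon .$$
Let $K=\lceil\exp(\varepsilon^{-4}\ln^2Q)\rceil$. Call a level $B$ a **crowd** if $|B|\ge K^{25}$. If the crowd sits at position $x_B$, its **reach** is
$$z_B=x_B+\sqrt{(T/2)\ln|B|}.$$
Define $x'$ by replacing each crowd $B$ with $K$ virtual experts at position $z_B-\sqrt{(T/2)\ln K}$. All other experts are kept. The dimension of $x'$ is at most $\min\{n,QK^{25}\}$.

**Lemma 13.** *The position $x$ reduces to $x'$.*

*Proof.* We may assume that there is a crowd. Then $K\le n$, and Lemma 11 has error $O(\varepsilon\sqrt T)$ whenever $s\le\sqrt T$ and the number of copies is between $K$ and $n$.

*The player.* On each crowd $B$, run MWU with step size $\eta=\sqrt{8\ln|B|/T}\le1$, and let $\gamma_t$ be its gain in round $t$. Give the virtual experts of $B$ independent gains in $\{\pm\frac12\}$ with mean $\gamma_t$. Run the player for $x'$, and pass the mass that it puts on these virtual experts to this copy of MWU. The two players then have the same expected gain.

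Let $\beta=2\tanh(\eta/2)\in[\eta-\eta^3/12,\eta]$. By convexity, $e^{\eta g}\le\cosh(\eta/2)(1+\beta g)$ for $|g|\le\frac12$. Also $\ln(1+a)\le a-a^2/4$ for $|a|\le\frac12$. So in round $t$, the logarithm of the total weight of MWU grows by at most
$$\frac{\eta^2}8+\eta\gamma_t+\frac{\eta^3}{24}-\frac{\eta^2\gamma_t^2}5 .$$
Put $\Gamma=\sum_t\gamma_t^2$. Summing and dividing by $\eta$,
$$x_B+\max_{i\in B}G_T(i)\le z_B+\sum_t\gamma_t-\frac\eta5\Gamma+\frac{\ln n}3.\tag{7}$$

The total gain of a virtual expert has mean $\sum_t\gamma_t$ and variance $s^2=T/4-\Gamma$. Hence $s\ge\sqrt T/2-2\Gamma/\sqrt T$. By Lemma 11, the expected final position of the best virtual expert of $B$ is at least
$$z_B+\sum_t\gamma_t-\sqrt{\frac{8\ln K}T}\,\Gamma-O(\varepsilon\sqrt T).\tag{8}$$
Since $|B|\ge K^{25}$, we have $\eta/5\ge\sqrt{8\ln K/T}$. Let $G'_T$ be the total gain vector in the game for $x'$. Comparing (7) and (8) for each crowd gives
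$$\max(x+G_T)\le\mathbb E\max(x'+G'_T)+O(\varepsilon\sqrt T).$$

*The adversary.* Run the centered adversary for $x'$ and copy its gains on the kept experts. Give all experts in crowds independent fair gains $\pm\frac12$. The result is centered. Let $z=\max_Bz_B$, and let $X$ be the best final position of a kept expert, or $-\infty$ if there is none. Lemma 11, applied to the crowd with the largest reach, gives
$$\mathbb E\max(x+G_T)\ge\mathbb E\max\{X,z\}-O(\varepsilon\sqrt T).$$
There are at most $QK$ virtual experts. With $t_0=\sqrt{(T/2)\ln(QK)}$, Azuma's inequality gives
$$\mathbb E\max(x'+G_T')\le\mathbb E\max\{X,z\}+\Big(t_0-\sqrt{(T/2)\ln K}\Big)+QK\int_{t_0}^\infty e^{-2t^2/T}dt .$$
The last two terms are $O(\sqrt T\ln Q/\sqrt{\ln K})=O(\varepsilon\sqrt T)$. ∎

### 6.3 The Approximation Scheme

**Theorem 14.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $T\ge1$, $\varepsilon\in(0,1]$ and $x\in\mathbb R^n$. Suppose that $x=0$ or that $T\ge(2/\varepsilon)^C\ln^2n$. Then the game $(\max,x)$ has a solution with error $\varepsilon\sqrt T/2$ and time $O(n)+2^{\mathrm{poly}(1/\varepsilon)}$. In particular, its player has expected regret at most $V_T(\max,x)+\varepsilon\sqrt T$.*

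*Proof.* It suffices to obtain error $O(\varepsilon\sqrt T)$ and then rescale $\varepsilon$.

Suppose that $T\ge(2/\varepsilon)^C\ln^2n$. Apply Lemma 12, then Lemma 13, and then Lemma 12 again in the smaller dimension. The resulting position satisfies (1) for an integer $\Lambda\ge1/\varepsilon$ with
$$\Lambda=O(\varepsilon^{-4}\ln^2Q)\le\mathrm{poly}(\lambda/\varepsilon),\qquad\text{where }\lambda=\ln\ln(8n).$$
Every fixed power of $\lambda$ is $O(\ln^2n)$. So $T\ge\Lambda^{720}$ if $C$ is large enough, and Theorem 9 gives a solution with a centered adversary. The three reductions turn it into a solution for $x$.

For some constant $c$, its time is at most
$$O(n)+2^{(2\lambda/\varepsilon)^c}\le O(n)+2^{\lambda^{2c}}+2^{(2/\varepsilon)^{2c}}=O(n)+2^{\mathrm{poly}(1/\varepsilon)}.$$
The remaining case, where $x=0$ and $T$ is smaller, is treated in Appendix A.2. ∎

## 7 On the Dependence on the Accuracy

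Our error is $\varepsilon\sqrt T$, whereas for two experts an error of $O(1)$ is attainable efficiently. For general objectives, the exponential cost of accuracy cannot be removed. The following is proved in Appendix C.

**Proposition 15.** *There is $c>0$ such that the following holds for every $n\ge2$ and every perfect square $T$. Suppose that a randomized algorithm, given oracle access to any objective $f$, estimates $V_T(f,0)$ to within $c\sqrt T/n^2$ with probability at least $2/3$. Then it makes $\Omega(2^n)$ queries in the worst case.*

Thus accuracy $\varepsilon\sqrt T$ needs $2^{\Omega(1/\sqrt\varepsilon)}$ queries. This says nothing about the single objective $\max$. We do not know whether the standard minimax regret can be matched up to $O(1)$ in time $\mathrm{poly}(n,T)$. We also do not know the best exponent in Corollary 10, and we have made no attempt to optimize it.

## Appendix A. Short Horizons

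### A.1 Proof of Theorem 9 when $T<M^3$

Let $\zeta=1/(12\Lambda T)$. Round $x$ to multiples of $\zeta$, and restrict the gains to multiples of $\zeta$. The restricted game has values $V'_0=f$ and
$$V'_{t+1}(u)=\min_{p\in\Delta_n}\max_g\big(V'_t(u+g)-\langle p,g\rangle\big).$$
These functions are symmetric, and all reachable coordinates lie in a set of $\mathrm{poly}(\Lambda)$ values.

At a position $u$, consider the following matrix game. Its rows are the levels of $u$. Its columns are the tables that count the experts in each level with each gain. Its entry is $V'_t(u+g)$ minus the average of $g$ over the chosen level.

Optimal strategies of this matrix game are optimal in the display above. Indeed, the player can spread its mass uniformly inside each level, and the adversary can permute its gains uniformly inside each level. The matrix has $\mathrm{poly}(\Lambda)$ rows and $2^{\mathrm{poly}(\Lambda)}$ columns, so enumerating the bases of its linear program takes time $2^{\mathrm{poly}(\Lambda)}$. Backward induction over histograms therefore solves the restricted game exactly in this time.

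In the original game, the player rounds each gain that it observes. This changes the regret by at most $(2T+1)\zeta\le1/(4\Lambda)$. The adversary loses at most $\zeta$ from the rounding of $x$. ∎

### A.2 Proof of Theorem 14 when $x=0$ and $T<(2/\varepsilon)^C\ln^2n$

Let $L=\ln n$, and take $C\ge10$. If $L\le(2/\varepsilon)^C$, then Theorem 9 applies directly. So assume $L>(2/\varepsilon)^C$, which implies $T\le L^3$. Shift the gains to $[0,1]$. The adversary will use independent Bernoulli$(p)$ gains, against which $\mathbb EP_T=Tp$.

If $T<\varepsilon^{-2}$, take $p=\varepsilon/T$. Then $np^T\ge e^{L/2}$, so with probability at least $1-\varepsilon/T$ some expert gains $1$ in every round. The expected regret is at least $T-2\varepsilon$, while every player has regret at most $T$.

Now let $T\ge\varepsilon^{-2}$, so that additive constants are $O(\varepsilon\sqrt T)$. Define
$$\Psi(\beta,p)=\beta L+T\beta\ln(1-p+pe^{1/\beta})-Tp .$$
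By the usual weight argument and Jensen's inequality, MWU with step size $1/\beta$ has regret at most $\max_{p\in[0,1]}\Psi(\beta,p)$. The function $\Psi$ is convex in $\beta>0$ and concave in $p$. Sion's minimax theorem and Lagrange duality give
$$v:=\inf_\beta\max_p\Psi(\beta,p)=\sup\{T(q-p):\ p,q\in[0,1],\ T\,\mathrm{KL}(q\|p)\le L\},$$
where $\mathrm{KL}$ is the binary relative entropy. Pinsker's inequality gives $v\le\sqrt{TL/2}$.

Rounding $\beta$ up to a multiple of $1/L$ costs $O(1)$, and so does restricting $p$ and $q$ to multiples of $1/T$. A grid search in time $\mathrm{poly}(L)=O(n)$ therefore finds $\beta$ and $p\le q$ that are optimal up to $O(1)$.

Put $q'=p+(1-2\ln(T+1)/L)(q-p)$ and $j=\lfloor Tq'\rfloor\ge Tp$. By convexity, $T\,\mathrm{KL}(j/T\,\|\,p)\le L-2\ln(T+1)$. The standard bound on binomial probabilities gives
$$\Pr(\mathrm{Bin}(T,p)=j)\ge\frac{e^{-T\,\mathrm{KL}(j/T\|p)}}{T+1}\ge\frac{T+1}n .$$
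So some expert gains $j$ with probability at least $1-e^{-(T+1)}$. The expected regret is at least
$$j-1-Tp\ge v-\frac{2v\ln(T+1)}L-O(1)\ge v-O(\varepsilon\sqrt T).\qquad∎$$

## Appendix B. Proof of Lemma 11

We use the following consequence of the moderate deviation theorem of Feller (1943). There is an absolute $c\in(0,1)$ such that, if $X$ is a sum of independent mean-zero variables in $[-1,1]$ and $\operatorname{Var}X=s^2$, then
$$\Pr(X\ge us)\ge\frac cu\exp\Big(-\frac{u^2}2-\frac{u^3}{cs}\Big)\qquad\text{for }1\le u\le cs .$$

Let $w=\sqrt{2\ln K}\ge1$. We must bound the expectation by $O(s/\sqrt w+w^2)$. It is always at most $sw+\mathbb E|X_1|\le s(w+1)$. This suffices if $w$ is bounded by a constant or if $s<8w/c$.

Otherwise put
$$d=\frac{6\ln w}w+\frac{2w^2}{cs}\le\frac w2,\qquad u=w-d .$$
Then $(w^2-u^2)/2\ge wd/2=3\ln w+w^3/(cs)$. Hence $K\Pr(X_1\ge us)\ge cw^2\ge w$, and so $\Pr(\max_iX_i<us)\le e^{-w}$. By Cauchy–Schwarz,
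$$\mathbb E\big(sw-\max_iX_i\big)_+\le sd+swe^{-w}+se^{-w/2}=O(s/\sqrt w+w^2).\qquad∎$$

## Appendix C. Proof of Proposition 15

Let $s=\sqrt T$. For $u\in\mathbb R^n$, let $\mathrm{gap}(u)\in\mathbb R^{n-1}$ list the differences between its consecutive sorted coordinates. Let $f_0(u)$ be the mean of the coordinates of $u$. For $a\in\{1,2\}^{n-1}$, define
$$f_a(u)=f_0(u)+\frac1n\Big(\frac s{8n}-\Big\|\mathrm{gap}(u)-\frac{s}{4n}a\Big\|_\infty\Big)_+ .$$
Raising one coordinate by $t$ raises $f_0$ by $t/n$ and changes each gap by at most $t$. So $f_a$ is nondecreasing, and hence an objective. The sets $\{f_a\ne f_0\}$ are pairwise disjoint.

The uniform player and the zero adversary show that $V_T(f_0,0)=0$. For $f_a$, choose $v\in[0,1]^n$ with $\mathrm{gap}(v)=a/(2n)$. Play the gains $\pm v/2$ with fair signs until the signs sum to $s$, and play zero gains afterwards. This adversary is centered. It reaches $sv/2$ within $T=s^2$ rounds with probability at least some absolute $c_0>0$. Thus $V_T(f_a,0)\ge c_0s/(8n^2)$.

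Take $c<c_0/16$, so that the algorithm must distinguish $f_0$ from every $f_a$. Suppose that it makes fewer than $2^{n-1}/10$ queries. Then there is some $a$ such that, when run on $f_0$, it queries the set $\{f_a\ne f_0\}$ with probability less than $1/10$. Its outputs on $f_0$ and $f_a$ are then within total variation distance $1/10$. So it cannot be correct on both with probability $2/3$. ∎
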